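\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\tM}{\widetilde{M}}
\newcommand{\tu}{\widetilde{u}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\title{Non-Bayesian Social Learning with Self-Labeled Evidence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In social learning with uncertain models, agents estimate their likelihoods from labeled samples, and their beliefs level off unless the labeled evidence grows without bound. We show that a network facing a sequence of inference episodes can produce the missing evidence itself. After each episode, one common label is drawn from the pooled beliefs, and every agent adds its private signals to its evidence for that label. The vacuous hypothesis, which has no evidence, takes part in the draw and opens a new hypothesis when it wins. For finite signal alphabets and i.i.d.\ episodes, we prove that the agents' joint model converges almost surely, from any initial evidence, to a global minimizer of the Kullback--Leibler divergence over all mixtures of product models, provided that the relative weight of the vacuous hypothesis is not summable over the episodes. If it is summable, two states can be confused forever, even with noiseless signals. When the signals are independent given the state and an explicit identifiability condition holds, the beliefs converge to the Bayesian posterior under the true likelihoods, and labeled evidence is needed only to name the states. A special case gives almost sure consistency of the one-pass, single-particle filter for Dirichlet process mixtures of multinomials.
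\end{abstract}

\section{Introduction}

\emph{Non-Bayesian social learning} \cite{JMST} allows a group of agents to identify a state of the world by exchanging beliefs, even if none of them could do so alone. The classical guarantees presuppose that every agent knows its likelihoods. Hare, Uribe, Kaplan, and Jadbabaie \cite{HUKJ} replaced this knowledge by a finite amount of labeled \emph{prior evidence}. Their agents pool an \emph{uncertain likelihood ratio}, which compares each hypothesis with a \emph{vacuous} model built from no evidence. Their main theorem also marks the limit of the approach. The beliefs converge to finite values set by the training sample, a false hypothesis may finish first, and exact learning returns only as the labeled evidence tends to infinity.

A deployed network usually faces many inference problems in succession. Each one leaves behind fresh signals and a collective opinion about the state that produced them. Can the network use its own conclusions as labels, and so learn the models that it was never given? The danger is circularity. A wrong label corrupts the evidence, and corrupted evidence makes the same mistake more likely.

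We answer this question for finite alphabets and i.i.d.\ episodes. The agents run the rule of \cite{HUKJ} in each episode, draw one common label from the resulting beliefs, and file their signals under it. No signal is shared and no label is revised. The vacuous model, which is a normalizing device in \cite{HUKJ}, competes in the draw as a hypothesis of its own. Its weight decides whether the feedback is safe.
\begin{enumerate}
\item If the relative weight of the vacuous hypothesis is not summable, the joint model converges a.s.\ to a \emph{globally} optimal mixture. This holds for every signal distribution and every initial evidence, however misleading, with no separation condition.
\item If, in addition, the signals are independent given the state and the episodes are long enough for identifiability, the agents recover the true likelihoods and the Bayesian posterior. They need not know the number of states. Labeled evidence serves only to attach names, with an error bound exponential in the evidence of the whole network.
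\item If the relative weight is summable, then, outside the smallest problem sizes, there is a world with three states and noiseless signals in which the network fails with positive probability from every initial evidence.
\end{enumerate}

The difficulty is that the likelihood has spurious stationary points, while a new hypothesis starts with one episode of evidence against incumbents that hold all the rest. We first prove that the joint model converges, although the number of hypotheses is unbounded. We then prove that near any suboptimal limit, a new hypothesis has a fixed chance of collecting evidence that makes it outgrow the others.

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:pf} states the rule and the results. Section~\ref{sec:dyn} derives the dynamics of the evidence. Section~\ref{sec:main} proves the positive results, Section~\ref{sec:closed} proves the converse, and Section~\ref{sec:conc} concludes.

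\textbf{Notation:} Agents are indexed by $i$, categories by $k$, episodes by $n$, and steps within an episode by $t$. We write $G(g)=\int g\,dG$, and $\Rightarrow$ denotes weak convergence. The letters $c,C$ denote positive constants that do not depend on the episode or the hypothesis and may change from line to line. In almost sure (a.s.) asymptotic statements, constants may depend on the sample path.

\section{Literature Review}\label{sec:lit}

\subsection{Social Learning with Learned Models}

Log-linear pooling with known likelihoods is studied in \cite{MTJ,NOU,LJS}. The uncertain models of \cite{HUKJ} were extended to general parametric families in \cite{General}. Social machine learning \cite{BVMS,Hu} replaces likelihoods by trained classifiers. In these data-driven approaches the labeled training set is fixed before inference, and the guarantees improve as it grows.

\subsection{Learning from Self-Assigned Labels}

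Drawing a label from the current posterior goes back to Agrawala's probabilistic teacher \cite{Agrawala}. Without discounting and with a constant vacuous weight, the centralized form of our rule is a known algorithm. It is one particle of the sequential sampler for Dirichlet process mixtures \cite{MCL}. It is also the sampling version \cite{SGN} of Anderson's model of categorization \cite{Anderson}. A greedy variant appears in \cite{WD}. Tsiligkaridis and Forsythe \cite{TF} study a Gaussian variant and obtain convergence of the predictive distribution by assuming that the clusters are correctly identified. We know of no earlier consistency proof for the single-particle algorithm. Predictive recursion is consistent \cite{TMG}, but it maintains a density over the whole parameter space.

Online expectation-maximization (EM) converges to stationary points \cite{CM}, and mixture likelihoods can have bad local maxima \cite{Jin}. Global convergence is known for overparameterized gradient EM on well-separated Gaussian mixtures \cite{ZXFD}, and for a conic particle method with designed birth and death steps \cite{FSP}. Chizat and Bach \cite{CB} and Yan, Wang, and Rigollet \cite{YWR} show that certain deterministic flows of measures, started from a spread-out initialization, are optimal if they converge. Wang et al.\ \cite{WangWFR} prove convergence for the descent of \cite{YWR} through a uniform gradient inequality derived from the \L{}ojasiewicz inequality.

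Several of our tools come from this literature. Lemma~\ref{lem:loj} is an inequality of the kind used in \cite{WangWFR}, and \L{}ojasiewicz arguments for stochastic recursions appear in \cite{Tadic}. The barrier at a regular value is an idea from \cite{CB}, and the optimality criterion is Lindsay's \cite{Lindsay}. Our process has finitely many particles at each time, is driven by one sampled label per step, and cannot choose where a new particle is placed. The main new step, Lemma~\ref{lem:escape}, shows that it nevertheless has no suboptimal limit.

\section{Problem Formulation, Algorithms and Results}\label{sec:pf}

\subsection{Episodes, Hypotheses, and Uncertain Models}

In each episode, each of $m$ agents observes $T\ge1$ signals in $\{1,\dots,K\}$, where $K\ge2$. The array of all these signals is the \emph{record} of the episode, and $\X$ is the finite set of possible records. Agent $i$ sees only its own part of a record $x$, with histogram $\mathbf c_i(x)=(c_{ik}(x))_k$.

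Let $\Phi$ be the product of $m$ probability simplices on $\{1,\dots,K\}$. A point $\phi=(\phi_{ik})\in\Phi$ and a probability measure $G$ on $\Phi$ define the product model and the mixture
\[
P_\phi(x)=\prod_{i,k}\phi_{ik}^{c_{ik}(x)},\qquad M_G(x)=\int P_\phi(x)\,G(d\phi).
\]

After episode $n$ the agents have a common list of $H_n$ hypotheses. Hypothesis $h$ has a public weight $N_h>0$. Agent $i$ privately holds evidence $\mathbf r_{ih}\in[0,\infty)^K$ for it, with total $R_{ih}$. As in \cite{HUKJ}, with $B$ the multivariate Beta function, the uncertain likelihood is
\[
\tP(\mathbf c\mid\mathbf r)=\frac{B(\mathbf r+\mathbf c+\mathbf 1)}{B(\mathbf r+\mathbf 1)},\qquad
\tP_h(x)=\prod_{i=1}^m\tP(\mathbf c_i(x)\mid\mathbf r_{ih}).
\]
The vacuous hypothesis $\varnothing$ has zero evidence and is not counted in the list. The centralized uncertain likelihood ratio is $\Lambda_h(x)=\tP_h(x)/\tP_\varnothing(x)$.

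\subsection{Social Learning with Self-Labeled Evidence}

The rule has a sequence of vacuous weights $\alpha_n\ge0$ and an exponent $a$ that controls an optional discounting of old evidence. Put
\[
\gamma_n=n^{-a},\qquad \lambda_n=\frac{(n+1)^a-1}{n^a}.
\]
The basic case is $a=1$, where $\lambda_n=1$ and nothing is discounted. Episode $n+1$, with record $x$, has three steps.

\emph{1) Pooling.} Let $\Lambda_{ih}(t)=\tP(\mathbf c\mid\mathbf r_{ih})/\tP(\mathbf c\mid\mathbf 0)$, where $\mathbf c$ counts the first $\min(t,T)$ signals of agent $i$. Starting from $\mu_{i0}(h)=1$, the agents run the log-linear rule of \cite{HUKJ} with weight matrix $\mathbf A$:
\begin{equation}\label{eq:pool}
\mu_{it}(h)=\frac{\Lambda_{ih}(t)}{\Lambda_{ih}(t-1)}\prod_{j=1}^m\mu_{j,t-1}(h)^{[\mathbf A]_{ij}}.
\end{equation}
For $t>T$ this is plain averaging of logarithms, so $\mu_{it}(h)^m\to\Lambda_h(x)$ under Assumption~\ref{as:graph} below. We use this limit in the analysis. Lemma~\ref{lem:rounds} shows that $O(\log n)$ rounds suffice.

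\emph{2) Labeling.} One agent draws a label with probabilities
\begin{equation}\label{eq:label}
\beta_n(h\mid x)=\frac{N_h\Lambda_h(x)}{\alpha_n+\sum_{h'}N_{h'}\Lambda_{h'}(x)},\qquad
\beta_n(\varnothing\mid x)=\frac{\alpha_n}{\alpha_n+\sum_{h'}N_{h'}\Lambda_{h'}(x)},
\end{equation}
and the label is relayed to the others.

\emph{3) Filing.} All weights and evidence vectors are multiplied by $\lambda_n$. If the label is $h$, then $1$ is added to $N_h$, and each agent $i$ adds $\mathbf c_i(x)$ to $\mathbf r_{ih}$. If the label is $\varnothing$, a new hypothesis is born with weight $1$ and evidence $(\mathbf c_i(x))_i$.

\subsection{Assumptions and Definitions}

\begin{assumption}\label{as:graph}
The matrix $\mathbf A$ is doubly stochastic, irreducible, and aperiodic, and the agents know $m$.
\end{assumption}

\begin{assumption}\label{as:par}
We have $3/4<a\le1$, and $(\alpha_n)$ is deterministic and bounded. The process starts at an index $n_0\ge1$ from a nonempty finite list, with arbitrary finite evidence and positive weights that sum to $n_0^a$.
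\end{assumption}

\begin{assumption}\label{as:iid}
The records of the episodes $n>n_0$ are i.i.d.\ with an arbitrary law $Q$ on $\X$, independently of the initial list and of any labeled evidence.
\end{assumption}

The weights sum to $n^a$ after episode $n$. We call $w_h=\gamma_nN_h$ the \emph{share} of $h$. The relative weight of the vacuous hypothesis is $\alpha_n\gamma_n$.

\begin{definition}
Let $\widehat\pi_h\in\Phi$ have entries $\widehat\pi_{ikh}=(r_{ikh}+1)/(R_{ih}+K)$. The \emph{learned mixing measure} and the \emph{learned joint model} after episode $n$ are
\[
\widehat G_n=\sum_hw_h\,\delta_{\widehat\pi_h},\qquad \widehat M_n=\sum_hw_h\,\tP_h .
\]
The loss of a mixing measure is $J(G)=D_{KL}(Q\|M_G)$, and $J^*$ is its infimum over all probability measures on $\Phi$.
\end{definition}

The last assumption is used only to recover the true states.

\begin{assumption}\label{as:world}
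Each episode has a state $\theta$ drawn from a set $\Theta$ of size $S\ge2$ with probabilities $p_\theta>0$. Given $\theta$, the record has law $P_{\pi_\theta}$, where $\pi_\theta=(\pi_{i\theta})_i\in\Phi$. For any two states $\theta\ne\theta'$, at least $\Delta$ agents have $\pi_{i\theta}\ne\pi_{i\theta'}$, and
\begin{equation}\label{eq:ident}
\lfloor T/2\rfloor\,\Delta\ge S .
\end{equation}
\end{assumption}

The usual identifiability condition of social learning is $\Delta\ge1$, and then $T\ge2S$ is enough. If $\Delta\ge S$, two signals per episode are enough.

\subsection{Main Results}

\begin{theorem}[Global convergence]\label{thm:global}
Let Assumptions~\ref{as:graph}--\ref{as:iid} hold, and suppose that
\begin{equation}\label{eq:open}
\sum_n\alpha_n\gamma_n=\infty .
\end{equation}
Then the following hold a.s.
\begin{enumerate}
\item $\widehat G_n\Rightarrow G_\infty$ for a possibly random measure with $J(G_\infty)=J^*$.
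\item $D_{KL}(Q\|\widehat M_n)-J^*$ is $o(1/\log n)$ if $a=1$, and $o(n^{-(1-a)})$ if $a<1$.
\item $H_n=O\big(\sum_{j\le n}\alpha_j\gamma_j\big)$.
\end{enumerate}
\end{theorem}

For example, $\alpha_n=n^{a-1}$ satisfies \eqref{eq:open}, and each agent then stores $K+1$ numbers for each of $O(\log n)$ hypotheses. The rates are asymptotic, and we do not bound the random time at which they take effect.

For $a=1$ and constant $\alpha_n>0$, the rule is the single-particle Dirichlet process filter with uniform base measure. Its predictive distribution therefore converges a.s.\ to $Q$ whenever $Q$ is a mixture of product models. For $T=1$, which is the discrete-feature setting of \cite{Anderson,SGN}, every $Q$ is such a mixture.

The episodes carry no information about the \emph{names} of the states. For that purpose, let agent $i$ hold the histogram $\mathbf r^0_{i\theta}$ of a fixed number $R^0_{i\theta}\ge0$ of labeled draws from $\pi_{i\theta}$, with all draws independent. Give hypothesis $h$ the weight
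\begin{equation}\label{eq:name}
N_h\prod_{j=1}^m\tP(\mathbf r^0_{j\theta}\mid\mathbf r_{jh}),
\end{equation}
which the agents can compute by pooling. Let $\bar\pi_{ik\theta}(n)$ be any median of the numbers $(\widehat\pi_{ikh})_h$ under these weights.

\begin{theorem}[Learning the true models]\label{thm:learn}
Let Assumptions~\ref{as:graph}--\ref{as:iid} and~\ref{as:world} and condition \eqref{eq:open} hold.
\begin{enumerate}
\item Almost surely, $\widehat G_n\Rightarrow G^*=\sum_\theta p_\theta\delta_{\pi_\theta}$, and for every record $x$ with $Q(x)>0$,
\[
\sum_h\beta_n(h\mid x)\,\delta_{\widehat\pi_h}\ \Rightarrow\ \sum_\theta\frac{p_\theta P_{\pi_\theta}(x)}{Q(x)}\,\delta_{\pi_\theta}.
\]
\item For each $\theta$, we have $\bar\pi_{ik\theta}(n)\to\pi_{ik\theta}$ for all $i$ and $k$, except on an event of probability at most
\begin{equation}\label{eq:nameerr}
\sum_{\theta'\ne\theta}\sqrt{\frac{p_{\theta'}}{p_\theta}}\ \prod_{i=1}^m\Big(\sum_k\sqrt{\pi_{ik\theta}\pi_{ik\theta'}}\Big)^{R^0_{i\theta}} .
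\end{equation}
\end{enumerate}
\end{theorem}

Part 1 uses no labeled evidence. Several hypotheses may converge to the same state, and their beliefs then add up to its Bayesian posterior probability. In part 2, even an agent without any labeled samples obtains its own likelihood under the correct name. The exponential value of labels, once the mixture is known, was observed by Castelli and Cover \cite{CC}.

\begin{theorem}[Converse]\label{thm:closed}
Let Assumptions~\ref{as:graph}--\ref{as:iid} hold with $T\ge2$ and $K^m\ge3$, and suppose that $\sum_n\alpha_n\gamma_n<\infty$. There is a law $Q$, generated by three equally likely states with deterministic signals, such that from every initial list,
\[
\Pr\Big(\liminf_{n\to\infty}D_{KL}(Q\|\widehat M_n)>0\Big)>0,\qquad\text{although }J^*=0 .
\]
\end{theorem}

Thus, for $T\ge2$ and $K^m\ge3$, the rule converges a.s.\ to a global optimum for every $Q$ if and only if \eqref{eq:open} holds.

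\section{Derivation of the Evidence Dynamics}\label{sec:dyn}

This section does not use \eqref{eq:open}. We condition on the initial list, write $\F_n$ for the history through episode $n$, and let $\X_Q$ be the support of $Q$. Note that $1-\gamma_n\le\lambda_n\le1$ and $\inf_n\lambda_n>0$. For $x\in\X_Q$, put
\[
\tM_n(x)=\widehat M_n(x)+\alpha_n\gamma_n\tP_\varnothing(x),\qquad \tu_n(x)=Q(x)/\tM_n(x).
\]
By \eqref{eq:label}, the next episode satisfies
\begin{equation}\label{eq:trans}
\Pr(\text{record }x,\text{ label }h\mid\F_n)=w_h\,\tu_n(x)\,\tP_h(x).
\end{equation}
The same formula holds for the label $\varnothing$, with $\alpha_n\gamma_n$ in place of $w_h$. The hypotheses therefore compete only through the vector $\tu_n$.

\subsection{Uncertain Models as Weighted Particles}

Let $y(x)\in\Phi$ have entries $c_{ik}(x)/T$. We attach a position $\phi_h\in\Phi$ to each hypothesis. It starts at $\widehat\pi_h$ for an initial hypothesis, and at $y(x)$ for one born from the record $x$. When $h$ receives the record $x$ in episode $n+1$, its position becomes
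\begin{equation}\label{eq:move}
\phi_h'=\phi_h+\frac{y(x)-\phi_h}{\lambda_nN_h+1}.
\end{equation}
Otherwise the position stays fixed. Define
\[
G_n=\sum_hw_h\delta_{\phi_h},\qquad M_n=M_{G_n},\qquad \epsilon_n=\gamma_nH_n .
\]

At time $n$, episode $j\in(n_0,n]$ carries the share $\omega_{jn}=\gamma_n\lambda_j\cdots\lambda_{n-1}$. These numbers are nondecreasing in $j$, are at most $\gamma_n$, and have a sum in $[1-C\gamma_n,1]$. Let $Q_n(x)$ be the total share of the episodes with record $x$. Let $E_n$ be the event that $Q_n(x)\ge Q(x)/2$ for all $x$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item For all $h$ and $x$,
\[
|\tP_h(x)-P_{\phi_h}(x)|+\|\widehat\pi_h-\phi_h\|\le\frac{C}{N_h+1}.
\]
Hence $M_n$, $\widehat M_n$, and $\tM_n$ differ by at most $C\epsilon_n$.
\item There is $\kappa>0$ such that on $E_n$ all three are at least $\kappa$ on $\X_Q$. Almost surely, $E_n$ holds for all large $n$.
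\item Almost surely, $H_n=O(1+\sum_{j\le n}\alpha_j\gamma_j)$, $\epsilon_n=O(n^{-1/2})$, and $\sum_{j\ge n}\gamma_j\epsilon_j=O(n^{-1/4})$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) The difference $r_{ikh}-TN_h\phi_{ikh}$ is multiplied by $\lambda_n$ in every episode, and it is zero for a newborn. It is therefore uniformly bounded. In particular, $R_{ih}+K$ lies between $c(N_h+1)$ and $C(N_h+1)$. By the chain rule, $\tP_h(x)$ is a product of $mT$ factors, one for each signal, of the form
\begin{equation}\label{eq:factor}
\frac{r_{ikh}+1+t'}{R_{ih}+K+t}\in[0,1],\qquad 0\le t'\le t<T .
\end{equation}
Each factor is within $C/(N_h+1)$ of $\phi_{ikh}$. This proves the bound. The consequence follows from $\sum_hw_h/(N_h+1)\le\epsilon_n$.

2) Fix $x\in\X_Q$. Let $e_h$ be the fraction of $N_h$ contributed by episodes with record $x$, so that $\sum_hw_he_h=Q_n(x)$. If $c_{ik}(x)\ge1$, then $\phi_{ikh}\ge e_h/T$ and $r_{ikh}\ge e_hN_h$. Thus $P_{\phi_h}(x)$ and $\tP_h(x)$ are both at least $c\,e_h^{mT}$. Jensen's inequality bounds $M_n(x)$ and $\widehat M_n(x)$ below by $c\,Q_n(x)^{mT}$.

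Since $\sum_j\omega_{jn}^2\le\gamma_n$, Hoeffding's inequality gives, for large $n$,
\begin{equation}\label{eq:hoeff}
\Pr\big(|Q_n(x)-Q(x)|>n^{-1/4}\big)\le2\exp(-n^{a-1/2}/2).
\end{equation}
These probabilities are summable, so $E_n$ holds eventually.

3) On $E_n$ the conditional probability of a birth is at most $C\alpha_n\gamma_n$, by \eqref{eq:trans}. L\'evy's conditional Borel--Cantelli lemma gives the bound on $H_n$. In particular, $H_n=O(n^{1-a}\log n)$. The other two bounds follow from $a>3/4$.
\end{proof}

\subsection{The Mean Drift}

For $u\in(0,\infty)^{\X_Q}$, define the polynomial
\[
f_u(\phi)=\sum_{x\in\X_Q}u(x)P_\phi(x).
\]
We call it the \emph{fitness}. By \eqref{eq:trans}, a hypothesis of large weight is selected with probability close to its share times $f_{\tu_n}(\phi_h)$. For smooth functions $g$ and $f$, write $\partial_{ik}=\partial/\partial\phi_{ik}$ and
\[
\Gamma(g,f)=\frac1T\sum_{i,k}\phi_{ik}\,\partial_{ik}g\,\Big(\partial_{ik}f-\sum_l\phi_{il}\,\partial_{il}f\Big).
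\]
At each $\phi\in\Phi$ this is a sum of covariances, so it is a symmetric positive semidefinite form. We have $\phi_{ik}\partial_{ik}P_\phi(x)=Ty_{ik}(x)P_\phi(x)$, and summing this over $k$ gives $TP_\phi(x)$. It follows that
\begin{equation}\label{eq:identity}
\sum_{x\in\X_Q}u(x)P_\phi(x)\,\nabla g(\phi)\cdot(y(x)-\phi)=\Gamma(g,f_u)(\phi).
\end{equation}
On $E_n$, let $u_n=Q/M_n$ and $f_n=f_{u_n}$. Then $G_n(f_n)=1$.

\begin{lemma}\label{lem:drift}
For every polynomial $g$ there is a bounded martingale difference sequence $\xi_{n+1}(g)$ such that, on $E_n$,
\begin{equation}\label{eq:drift}
G_{n+1}(g)-G_n(g)=\gamma_{n+1}\Big[G_n\big(g\,(f_n-1)+\Gamma(g,f_n)\big)+\xi_{n+1}(g)+O(\epsilon_n)\Big].
\end{equation}
Moreover, for every bounded martingale difference sequence $\xi$, the series $\sum_j\gamma_{j+1}\xi_{j+1}$ converges a.s., and its tail from $n$ is $O(n^{-1/4})$.
\end{lemma}

\begin{proof}
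We have $G_{n+1}(g)=(1-\gamma_{n+1})G_n(g)+\gamma_{n+1}Z$, where $Z=g(y(x))$ after a birth from the record $x$. If instead $h$ receives $x$, then Taylor's formula and \eqref{eq:move} give
\begin{align*}
Z&=(\lambda_nN_h+1)g(\phi_h')-\lambda_nN_hg(\phi_h)\\
&=g(\phi_h)+\nabla g(\phi_h)\cdot(y(x)-\phi_h)+O\big(1/(N_h+1)\big).
\end{align*}
So $Z$ is bounded, and we set $\xi_{n+1}(g)=Z-\E[Z\mid\F_n]$.

Compute the conditional mean from \eqref{eq:trans}. On $E_n$, Lemma~\ref{lem:basic} lets us drop the births and the Taylor remainders, replace $\tP_h$ by $P_{\phi_h}$, and replace $\tu_n$ by $u_n$, at a total cost $O(\epsilon_n)$. By \eqref{eq:identity}, what remains is $G_n(gf_n+\Gamma(g,f_n))$. This proves \eqref{eq:drift}.

The martingale $\sum_jj^{1/4}\gamma_{j+1}\xi_{j+1}$ is bounded in $L^2$ because $2a-1/2>1$. It converges a.s., and summation by parts gives the last claim.
\end{proof}

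We also need to follow a single hypothesis. Primes denote values after the next episode.

\begin{lemma}\label{lem:share}
Let $\rho_h=\frac{N_h}{N_h+1}\sum_{x\in\X_Q}\tu_n(x)\tP_h(x)$. For $n\ge2$,
\[
\E\Big[\frac1{w_h'}\,\Big|\,\F_n\Big]\le\frac1{w_h}\cdot\frac{1-\gamma_n\rho_h}{1-\gamma_n}.
\]
\end{lemma}

\begin{proof}
Hypothesis $h$ is selected with probability $\gamma_n\rho_h(N_h+1)$. Therefore
\[
\E\Big[\frac1{N_h'}\,\Big|\,\F_n\Big]=\frac1{\lambda_nN_h}\Big(1-\frac{\gamma_n\rho_h(N_h+1)}{\lambda_nN_h+1}\Big)\le\frac{1-\gamma_n\rho_h}{\lambda_nN_h}.
\]
Divide by $\gamma_{n+1}$ and use $\gamma_{n+1}\lambda_nN_h=(1-\gamma_{n+1})w_h\ge(1-\gamma_n)w_h$.
\end{proof}

\section{Distributed Learning with Self-Labeled Evidence}\label{sec:main}

\subsection{Asymptotic Behavior of the Joint Model}

The proof of Theorem~\ref{thm:global} rests on three lemmas. For a measure $G$ with $M_G>0$ on $\X_Q$, define the \emph{dissipation}
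\[
V(G)=G\big((f-1)^2+\Gamma(f,f)\big),\qquad f=f_{Q/M_G}.
\]
We use the \L{}ojasiewicz gradient inequality \cite{Loj}: if $F$ is real analytic near $z_0$, then there are $\vartheta\in(0,1)$ and $C$ such that $|F(z)-F(z_0)|^\vartheta\le C\|\nabla F(z)\|$ near $z_0$. The first lemma makes it uniform in the number of hypotheses.

\begin{lemma}\label{lem:loj}
For all $\kappa>0$ and $v\in\mathbb R$, there are $q_0<2$, $\eta\in(0,1]$, and $C$ such that
\[
|J(G)-v|^q\le C\,V(G)
\]
for every $q\ge q_0$ and every finitely supported $G$ with $M_G\ge\kappa$ on $\X_Q$ and $|J(G)-v|\le\eta$.
\end{lemma}

\begin{proof}
The quantities $M_G$, $J(G)$, and $V(G)$ depend only on the moments of $G$ of degree at most $2mT$. By Carath\'eodory's theorem, we may replace $G$ by a measure with the same such moments and at most $D$ atoms, where $D$ depends only on $m,K,T$.

Write the weights of these atoms as $\sigma_j^2$, and the coordinates of the $j$th atom $\phi^j$ as $z_{jik}^2$. Then $\sigma$ and each vector $z_{ji}$ lie on unit spheres. The product of these spheres is a compact analytic manifold. The loss defines an analytic function $F$ on the open subset where $M_G>0$ on $\X_Q$. With $f=f_{Q/M_G}$, and using $G(f)=1$, the components of its tangential gradient are
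\[
-2\sigma_j\big(f(\phi^j)-1\big)\quad\text{and}\quad
-2\sigma_j^2z_{jik}\Big(\partial_{ik}f(\phi^j)-\sum_l\phi^j_{il}\,\partial_{il}f(\phi^j)\Big).
\]
Since $\sigma_j^4\le\sigma_j^2$, we get $\|\nabla F\|^2\le4T\,V(G)$.

Cover the compact set $\{M_G\ge\kappa\text{ on }\X_Q,\ F=v\}$ by finitely many neighborhoods on which the \L{}ojasiewicz inequality holds. By compactness, they cover $\{M_G\ge\kappa\text{ on }\X_Q,\ |F-v|\le\eta\}$ for some $\eta\in(0,1]$. Take $q_0<2$ at least as large as every exponent $2\vartheta$ that occurs.
\end{proof}

\begin{lemma}\label{lem:conv}
Let $s_n=\sum_{j\le n}\gamma_j$. Almost surely, $G_n$ converges weakly to a probability measure $G_\infty$, and $|J(G_n)-J(G_\infty)|=o(1/s_n)$.
\end{lemma}

\begin{proof}
Write $J_n=J(G_n)$ and $V_n=V(G_n)$. For large $n$, we have $M_n\ge\kappa$ on $\X_Q$ and $M_{n+1}-M_n=O(\gamma_n)$. Hence
\[
J_{n+1}-J_n=-\sum_{x\in\X_Q}u_n(x)\big(M_{n+1}(x)-M_n(x)\big)+O(\gamma_n^2).
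\]
Apply \eqref{eq:drift} to the polynomials $g_x(\phi)=P_\phi(x)$. Since $\sum_xu_n(x)g_x=f_n$ and $G_n(f_n)=1$, we obtain
\[
J_{n+1}-J_n=-\gamma_{n+1}\big[V_n+\xi_{n+1}+O(\epsilon_n)\big].
\]
Here $\xi_{n+1}$ equals $\sum_xu_n(x)\xi_{n+1}(g_x)$ on $E_n$ and zero otherwise, so it is a bounded martingale difference. Because $J_n\ge0$ and $V_n\ge0$, Lemmas~\ref{lem:basic} and~\ref{lem:drift} show that $\sum\gamma_{n+1}V_n<\infty$, that $J_n$ has a limit $J_\infty$, and that
\begin{equation}\label{eq:tail}
J_n-J_\infty=\sum_{j\ge n}\gamma_{j+1}V_j+O(n^{-1/4}).
\end{equation}

The rest of the argument is pathwise. Apply Lemma~\ref{lem:loj} with $v=J_\infty$, and choose $q$ with $\max(q_0,5-4a)<q<2$. This is possible because $a>3/4$, and it gives $q>1$. Put
\[
d_n=V_n+n^{-q/4},\qquad b_n=\sum_{j\ge n}\gamma_{j+1}d_j .
\]
The choice of $q$ gives $\sum_{j\ge n}j^{-a-q/4}=O(n^{-1/4})$. By \eqref{eq:tail}, $b_n=J_n-J_\infty+O(n^{-1/4})$. Lemma~\ref{lem:loj} then yields $b_n^q\le Cd_n$ for large $n$. Since $b_n-b_{n+1}=\gamma_{n+1}d_n$, the mean value theorem gives
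\begin{align}
b_n^{1-q/2}-b_{n+1}^{1-q/2}&\ge(1-q/2)\,b_n^{-q/2}\gamma_{n+1}d_n\ge c\,\gamma_{n+1}\sqrt{d_n},\label{eq:length}\\
b_{n+1}^{1-q}-b_n^{1-q}&\ge(q-1)\,b_n^{-q}\gamma_{n+1}d_n\ge c\,\gamma_{n+1}.\label{eq:rate}
\end{align}

Summing \eqref{eq:length} shows that $\sum\gamma_{n+1}\sqrt{V_n}<\infty$. By Cauchy--Schwarz, the first term in the bracket of \eqref{eq:drift} is at most $C_g\sqrt{V_n}$ in absolute value. Thus $G_n(g)$ converges for every monomial $g$. As $\Phi$ is compact, $G_n$ has a weak limit $G_\infty$, and $J(G_\infty)=J_\infty$.

Summing \eqref{eq:rate} gives $b_n=O(s_n^{-1/(q-1)})=o(1/s_n)$. Finally, $n^{-1/4}=o(1/s_n)$.
\end{proof}

The next lemma rules out every limit at which some model has fitness above one. It is the step that needs \eqref{eq:open}.

\begin{lemma}\label{lem:escape}
Assume \eqref{eq:open}, and let $u\in(0,\infty)^{\X_Q}$ satisfy $\max_\Phi f_u>1$. Then $u$ has an open neighborhood $U$ such that, a.s., $\tu_n\notin U$ for infinitely many $n$.
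\end{lemma}

\begin{proof}
Write $f=f_u$. Call a time $n$ with $\tu_n\notin U$ an \emph{exit}.

\emph{Step 1: a barrier.} Put $\phi_{ik}=z_{ik}^2$ and view $f$ as a smooth function on a product of spheres. Its squared gradient is $4T\,\Gamma(f,f)$. By Sard's theorem, its critical values form a compact null set. We can therefore choose $1<v_1<v_2<\max f$ such that $\Gamma(f,f)\ge c>0$ on $\{v_1\le f\le v_2\}$.

Let $\delta=(v_1-1)/2$. By Lemma~\ref{lem:basic} and \eqref{eq:identity}, there are $L\ge1$ and an open ball $U$ around $u$, with closure in the positive orthant, such that whenever $\tu_n\in U$ and $N_h>L$,
\begin{align}
f(\phi_h)>v_1&\ \Longrightarrow\ \rho_h\ge1+\delta,\label{eq:fit}\\
v_1\le f(\phi_h)\le v_2&\ \Longrightarrow\ \sum_{x\in\X_Q}\tu_n(x)\tP_h(x)\,\nabla f(\phi_h)\cdot(y(x)-\phi_h)\ge0.\label{eq:up}
\end{align}

\emph{Step 2: a large hypothesis above the barrier forces an exit.} Follow a hypothesis $h$ from a time $n_1$ until the first time $\tau\ge n_1$ at which there is an exit, or $f(\phi_h)\le v_1$, or $N_h\le L$. For $n_1\le n<\tau$, Lemma~\ref{lem:share} and \eqref{eq:fit} give
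\begin{equation}\label{eq:contract}
\E\Big[\frac1{w_h'}\,\Big|\,\F_n\Big]\le\frac{1-\delta\gamma_n}{w_h},\qquad
\E\Big[\frac1{N_h'}\,\Big|\,\F_n\Big]\le\frac{1-\delta\gamma_n}{N_h}.
\end{equation}
The second inequality follows from the first because $\gamma_{n+1}\le\gamma_n$. A share never exceeds one, so the first inequality implies
\[
\Pr(\tau>n\mid\F_{n_1})\le\frac1{w_h(n_1)}\exp\Big(-\delta\sum_{j=n_1}^{n-1}\gamma_j\Big)\longrightarrow0 .
\]
Thus $\tau<\infty$ a.s.

Let $\chi$ be smooth and nonincreasing, with $\chi=1$ on $(-\infty,v_1]$ and $\chi=0$ on $[v_2,\infty)$. Put $\psi=\chi\circ f$, and expand $\psi(\phi_h')$ using \eqref{eq:move} and \eqref{eq:trans}. Before $\tau$, the first-order term has nonpositive conditional mean, by \eqref{eq:up}. The remainder is $O(N_h^{-2})$ and occurs with probability $O(\gamma_nN_h)$. Hence
\[
\E[\psi(\phi_h')\mid\F_n]\le\psi(\phi_h)+C_0\gamma_n/N_h
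\]
for a constant $C_0$. Let $L'=\max(L,C_0/\delta)$. By \eqref{eq:contract}, the process
\[
W=\psi(\phi_h)+L'/N_h,
\]
stopped at $\tau$, is a nonnegative supermartingale. If $\tau$ is not an exit, then $W_\tau\ge1$.

Call $h$ \emph{established} if $f(\phi_h)>v_2$ and $N_h\ge2L'$. In that case $W\le1/2$. By optional stopping, an established hypothesis is followed by an exit with conditional probability at least $1/2$.

\emph{Step 3: a finite sequence of records establishes a newborn.} Let $\phi^\circ$ maximize $f$. It is a critical point on the product of spheres, so $\Gamma(f,f)(\phi^\circ)=0$. By Cauchy--Schwarz, $\Gamma(g,f)(\phi^\circ)=0$ for every $g$. Taking coordinate functions in \eqref{eq:identity} gives
\[
\phi^\circ=\sum_{x\in\X_Q}\frac{u(x)P_{\phi^\circ}(x)}{f(\phi^\circ)}\,y(x).
\]
So $\phi^\circ$ is a convex combination of the frequencies of records that can occur. Approximating the coefficients by rationals, we find $\ell\ge4L'$ and $x_1,\dots,x_\ell\in\X_Q$ with $f(\ell^{-1}\sum_jy(x_j))>v_2$. By continuity, there is $\eta\in(0,1/2]$ with the following property. A hypothesis built from exactly these records, each discounted by a factor in $[1-\eta,1]$, is established.

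\emph{Step 4: this sequence has probability bounded below.} Start at any $n$ with $\gamma_n\le\eta/(2\ell)$, and consider $\ell$ consecutive stages.

In stage $1$ we wait for the next birth, and call the newborn $h$. The stage succeeds if its record is $x_1$. In stage $r\ge2$ we wait for the next episode labeled $h$, but only during the shortest block of steps over which $\sum\gamma_j\ge\eta/(2\ell)$. The stage succeeds if that episode occurs and has record $x_r$. Each block has $\sum\gamma_j\le\eta/\ell$, and $\lambda_j\ge1-\gamma_j$. So if all stages succeed, $h$ is established.

Put $t_j=\alpha_j\gamma_j$ in stage $1$ and $t_j=\gamma_j$ in the other stages. In the latter, $1/2\le N_h\le\ell$ and $R_{ih}\le\ell T$. As long as there is no exit, \eqref{eq:trans} shows that at step $j$ the awaited label has probability at most $Ct_j$, and it occurs with the required record with probability at least $ct_j$. The probability that a stage sees neither an exit nor the awaited label is at most $\exp(-c\sum t_j)$. Whenever the label arrives before an exit, its record is the required one with conditional probability at least $c/C$. Each stage therefore sees an exit or succeeds with conditional probability at least
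\[
\frac cC\Big(1-\exp\big(-c\textstyle\sum t_j\big)\Big).
\]
The sum is infinite in stage $1$, by \eqref{eq:open}, and at least $\eta/(2\ell)$ in the other stages.

Combining this with Step 2, there is $c_0>0$ such that, for all large $n$, an exit at or after $n$ has probability at least $c_0$ given $\F_n$. Let $B_j$ be the event that there is no exit at or after $j$. Then $\Pr(B_j\mid\F_n)\le1-c_0$ for all large $n$. L\'evy's zero--one law gives $\Pr(B_j)=0$ for every $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
By Lemmas~\ref{lem:basic} and~\ref{lem:conv}, a.s.\ $\widehat G_n\Rightarrow G_\infty$ and $\tu_n\to u_\infty=Q/M_{G_\infty}\in(0,\infty)^{\X_Q}$. Countably many of the neighborhoods in Lemma~\ref{lem:escape} cover $\{u:\max f_u>1\}$. A sequence that converges to a point of such a neighborhood eventually stays in it. Hence $\max f_{u_\infty}\le1$ a.s.

For any $G$ with $J(G)<\infty$, Jensen's inequality now gives
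\[
J(G_\infty)-J(G)=\sum_{x\in\X_Q}Q(x)\log\frac{M_G(x)}{M_{G_\infty}(x)}\le\log G(f_{u_\infty})\le0 .
\]
This proves part 1. Part 2 follows from Lemma~\ref{lem:conv} and $D_{KL}(Q\|\widehat M_n)=J(G_n)+O(\epsilon_n)$. Part 3 is in Lemma~\ref{lem:basic}.
\end{proof}

\subsection{Learning the True Likelihoods}

The limit $G_\infty$ is not known in advance to have $S$ atoms. We therefore need uniqueness among all mixing measures. For $\Delta=1$, the next lemma gives the bound $T\ge2S$ of Vandermeulen and Scott \cite{VS}. A matching argument lets more agents substitute for longer episodes.

\begin{lemma}\label{lem:unique}
Under Assumption~\ref{as:world}, $M_G=Q$ implies $G=G^*$.
\end{lemma}

\begin{proof}
A monomial of degree at most $T$ in each agent's coordinates is the probability, under the product model, of an event in $\X$. So $G$ and $G^*$ agree on all polynomials with these degree bounds.

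Fix $\phi\in\Phi$ and let $\Theta_\phi=\{\theta:\pi_\theta\ne\phi\}$. Give each agent $\lfloor T/2\rfloor$ slots. Join $\theta\in\Theta_\phi$ to the slots of every agent $i$ with $\phi_i\ne\pi_{i\theta}$. A single state has at least one neighbor. An agent that distinguishes two states is joined to at least one of them. So any set of two or more states has at least $\lfloor T/2\rfloor\Delta\ge S$ neighbors. Hall's theorem assigns the states to distinct slots. Let $i(\theta)$ be the agent assigned to $\theta$, and put
\[
g_\phi(\zeta)=\prod_{\theta\in\Theta_\phi}\|\zeta_{i(\theta)}-\pi_{i(\theta)\theta}\|^2,\qquad\zeta\in\Phi .
\]
This polynomial is nonnegative and satisfies the degree bounds. It is positive at $\phi$ and vanishes at $\pi_\theta$ for every $\theta\in\Theta_\phi$.

If $\phi$ is not an atom of $G^*$, then $G(g_\phi)=G^*(g_\phi)=0$, so $\phi$ is outside the support of $G$. Thus $G$ is supported on the atoms of $G^*$. Taking $\phi=\pi_\theta$ then gives $G(\{\pi_\theta\})=p_\theta$.
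\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Here $J^*=0$, so Theorem~\ref{thm:global} and Lemma~\ref{lem:unique} give $G_\infty=G^*$ a.s. The proof of part 1 of Lemma~\ref{lem:basic} applies to any fixed histograms $\mathbf c_1,\dots,\mathbf c_m$, with a constant depending on their totals. Since $\epsilon_n\to0$,
\begin{equation}\label{eq:tilt}
\sum_hw_h\prod_i\tP(\mathbf c_i\mid\mathbf r_{ih})\,\delta_{\widehat\pi_h}\ \Rightarrow\ \sum_\theta p_\theta\prod_{i,k}\pi_{ik\theta}^{c_{ik}}\,\delta_{\pi_\theta}.
\end{equation}
Take $\mathbf c_i=\mathbf c_i(x)$ and divide by $\tM_n(x)\to Q(x)$ to obtain part 1.

For part 2, take $\mathbf c_i=\mathbf r^0_{i\theta}$. Let $Y_{\theta'}$ be the mass at $\pi_{\theta'}$ on the right of \eqref{eq:tilt}. Then $Y_\theta>0$ a.s. If $Y_\theta>\sum_{\theta'\ne\theta}Y_{\theta'}$, every neighborhood of $\pi_\theta$ eventually carries more than half of the weights \eqref{eq:name}. All the medians then converge to the coordinates of $\pi_\theta$. By Markov's inequality and subadditivity of the square root, the complementary event has probability at most $\sum_{\theta'\ne\theta}\E\sqrt{Y_{\theta'}/Y_\theta}$. By independence of the labeled draws, this sum equals \eqref{eq:nameerr}.
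\end{proof}

\subsection{Learning with Finitely Many Pooling Rounds}

\begin{lemma}\label{lem:rounds}
There is a constant $C_{\mathbf A}$ such that Theorems~\ref{thm:global} and~\ref{thm:learn} remain true if, in episode $n+1$, the labeling agent $i$ replaces $\Lambda_h(x)$ in \eqref{eq:label} by $\mu_{it}(h)^m$ with $t\ge T+C_{\mathbf A}\log n$.
\end{lemma}

\begin{proof}
Double stochasticity gives $\sum_i\log\mu_{iT}(h)=\log\Lambda_h(x)$. All evidence totals are at most $Cn$, so \eqref{eq:factor} gives $|\log\mu_{iT}(h)|\le C\log(n+1)$. The powers of $\mathbf A$ converge geometrically to the averaging matrix. For a suitable $C_{\mathbf A}$, we therefore have $|m\log\mu_{it}(h)-\log\Lambda_h(x)|\le Cn^{-2}$ for all $h$ and $x$. The exact and approximate label distributions then differ by $O(n^{-2})$ in total variation.

At any time $L$, start the exact rule from the current list. It can be coupled to agree with the approximate rule forever, except with probability $O(1/L)$. Theorem~\ref{thm:global} holds from every starting list, so letting $L\to\infty$ transfers its conclusions. Theorem~\ref{thm:learn} follows from them as before.
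\end{proof}

\section{The Effects of Closing the Hypothesis Set}\label{sec:closed}

When the relative weight of the vacuous hypothesis is summable, only finitely many hypotheses are ever born. All but one of them can then become attached to a single state, leaving the last to explain two states. No finite amount of accurate initial evidence excludes this event.

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
Since $K\ge3$ or $m\ge2$, there are three distinct vertices of $\Phi$ such that agent $1$ sees category $1$ at the third vertex and at neither of the others. Take them as the states, and let $x^1,x^2,x^3$ be their records. Let the initial list have $H$ hypotheses, and fix one of them, $h_0$.

Consider the following history up to a large time $L$. The records cycle through $x^1,x^2,x^3$. Every $x^1$ and $x^2$ is labeled $h_0$, and the records $x^3$ are given to the $H$ hypotheses in rotation. This history has positive probability, and we condition on it. Since $\omega_{jL}$ is monotone in $j$ and at most $\gamma_L$, each residue class modulo $3H$ carries the share $1/(3H)+O(\gamma_L)$. Thus $\|Q_L-Q\|_\infty\le C\gamma_L$, and every share is at least $1/(4H)$. The constants in this proof do not depend on $L$.

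Let $\tau$ be the first time $n\ge L$ at which one of the following occurs:
\begin{enumerate}
\item[(a)] $\|Q_n-Q\|_\infty>n^{-1/4}$;
\item[(b)] a hypothesis is born;
\item[(c)] some $h\ne h_0$ receives $x^1$ or $x^2$;
\item[(d)] some $h\ne h_0$ has $w_h<1/(16H^2)$.
\end{enumerate}
Before $\tau$ the event $E_n$ holds, so $\tu_n$ is bounded. We bound the probability that each cause occurs at $\tau$.

For (a), the history up to $L$ contributes at most $C\gamma_n$ to $Q_n-Q$. So \eqref{eq:hoeff} holds conditionally, and the probability tends to zero as $L\to\infty$.

For (b), the probability is at most $C\sum_{n\ge L}\alpha_n\gamma_n$, which also tends to zero.

For (c), before $\tau$ each $h\ne h_0$ has $N_h\ge cn^a$, and all but a bounded amount of its evidence comes from $x^3$. Agent $1$ sees a different category in $x^1$ and $x^2$, and $T\ge2$. By \eqref{eq:factor}, $\tP_h(x^1)+\tP_h(x^2)\le C\gamma_n^2$. The probability is at most $C\sum_{n\ge L}\gamma_n^2$, which tends to zero.

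For (d), before $\tau$ we have $\tP_h(x^3)\ge1-C\gamma_n$ for $h\ne h_0$. Moreover, $P_\phi(x^3)\le\phi_{11}$, and only $x^3$ shows category $1$ to agent $1$. Hence
\[
\tM_n(x^3)\le\sum_hw_h\phi_{11h}+C\gamma_n\le Q_n(x^3)+C\gamma_n\le\tfrac13+Cn^{-1/4}.
\]
It follows that $\rho_h\ge1-Cn^{-1/4}$, and Lemma~\ref{lem:share} gives
\[
\E[1/w_h'\mid\F_n]\le(1+Cn^{-a-1/4})/w_h .
\]
Since $a+1/4>1$, the product of these factors over $n\ge L$ is at most $2$ for large $L$. By the maximal inequality for nonnegative supermartingales, the stopped process $1/w_h$ exceeds $16H^2$ with probability at most $2\cdot4H/(16H^2)=1/(2H)$. So (d) has probability at most $1/2$.

For large $L$, therefore, $\tau=\infty$ with positive probability. On this event $h_0$ receives every $x^1$ and $x^2$. Choose an agent $i$ that sees different categories $k_1$ and $k_2$ in these two records. Then $\liminf w_{h_0}\ge2/3$, and $\phi_{ik_1h_0}$ and $\phi_{ik_2h_0}$ both have lower limit at least $1/3$. In the limit, $\widehat M_n$ gives probability at least $2/27$ to the event that the first two signals of agent $i$ are $k_1,k_2$. This event has $Q$-probability zero, so
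\[
\liminf_{n\to\infty}D_{KL}(Q\|\widehat M_n)\ge\log(27/25)>0 .\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conc}

For finite alphabets and i.i.d.\ episodes, a network can train its uncertain models on labels drawn from its own beliefs. If the vacuous hypothesis keeps a non-summable relative weight, the joint model converges to a global optimum from any initial evidence. Under conditional independence and \eqref{eq:ident}, this optimum consists of the true likelihoods. With a summable weight, the same feedback can make an early mistake permanent.

The results are asymptotic, and they assume known episode boundaries and one label common to all agents. Open questions include a bound on the time needed to leave a poor configuration, and a version in which each agent draws its own label. Continuous signals, including Gaussian uncertain models, would need a replacement for Lemma~\ref{lem:loj}, which uses the finiteness of the record space.

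\end{document}
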